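# Floor-Free Safeguards for Stochastic Polyak Step Sizes: Stability Takes One Epoch of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The safeguarded stochastic Polyak step size of Oikonomou and Loizou prevents division by small subgradients. Its tuning-free version uses a moving average of squared subgradient norms, with decay $\beta$, as the safeguard. The existing guarantee adds a positive floor to this average and becomes vacuous when the floor is removed. We ask whether memory alone can do the work of the floor. For sums of $n$ convex Lipschitz losses, we show that it can **exactly when $\beta>1-1/n$**. Above this threshold, the best iterate approaches a neighborhood of the optimal value at rate $\mathcal O(T^{-1/2})$, and the radius depends on neither the Lipschitz constant nor the initialization. Below it, the loss can tend to infinity on a four-dimensional problem, even with exact lower bounds and a start arbitrarily close to a minimizer. We also find the order at which the radius blows up at the threshold, and the sharp exponent of the accuracy attainable below it. For mini-batches, we locate the required memory to within five iterations of one epoch.

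## 1 Introduction

Adaptive optimizers often estimate the scale of the gradients by an exponential moving average. RMSProp and Adam (Kingma & Ba, 2015) are the best-known examples. The decay parameter determines how long a rare, large gradient is remembered, and forgetting it too soon can prevent convergence (Reddi et al., 2018).

Polyak-type methods also use loss values (Polyak, 1987; Loizou et al., 2021). They divide a loss by a squared subgradient norm, so a nearly flat component with positive loss can cause a very long step. Oikonomou & Loizou (2026) address this by bounding the denominator below by a safeguard. To avoid tuning the safeguard, their Appendix E replaces it by a moving average and recommends $\beta=0.9$. That rule is our subject.

**Problem Setup and Main Algorithm.** We minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
where each $f_i$ is convex, $G$-Lipschitz and bounded below by a known $\ell_i^*$. We fix a minimizer $x^*$, assumed to exist, and write $f^*=f(x^*)$. An oracle returns $g_i(x)\in\partial f_i(x)$. At each step the method draws $i$ uniformly and independently, puts $g_i^t=g_i(x^t)$, and updates
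$$
\begin{aligned}
M_t&=\beta M_{t-1}+(1-\beta)\|g_i^t\|^2,\\
x^{t+1}&=x^t-\gamma_tg_i^t,\qquad 
\gamma_t=\frac{f_i(x^t)-\ell_i^*}{\max\{\|g_i^t\|^2,M_t\}}.
\end{aligned}\tag{EMA-SPS}
$$
Here $0<\beta<1$ and $0<M_{-1}\le G^2$. With batch size $b$, we draw $b$ independent indices, and $f_i,g_i,\ell_i^*$ in the update denote batch averages.

**Prior Results on Safeguards.** Following Oikonomou & Loizou (2026), we measure the failure of interpolation by
$$\sigma^2:=\Big(\frac1n\sum_{i=1}^n(f_i(x^*)-\ell_i^*)^2\Big)^{1/2}.$$
They prove an $\mathcal O(T^{-1/2})$ rate up to a neighborhood, both for a fixed safeguard and for a moving average with a floor $m$. Table 1 lists the radii.

| Work | Safeguard | Output | Radius |
|---|---|---|---|
| Oikonomou & Loizou, Thm. 3.1 | fixed $M\le G^2$ | average | $(G/\sqrt M)\,\sigma^2$ |
| Oikonomou & Loizou, Cor. E.2 | floor $m$, $M_0\le G^2$ | average | $(G/\sqrt m)\,\sigma^2$ |
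| **Theorem 3.1** | no floor, $\rho<1$ | best iterate | $\sqrt{(2-\rho)/(1-\rho)}\,\sigma^2$ |
| **Theorem 3.2** | no floor, $\rho=1$ | best iterate | $\mathcal O\big(\sigma^2\sqrt{\log(eGR/\sigma^2)}\big)$ |
| **Theorems 3.2, 4.1** | no floor, $\rho>1$ | best iterate | $\mathcal O\big(\sigma^{2\kappa}(GR)^{1-\kappa}\big)$, sharp exponent |

*Table 1. Guarantees for $b=1$, with $\rho=n(1-\beta)$. The exponent $\kappa$ and the distance $R$ are defined in (1) and (3).*

**Limitations and our question.** The known radius is a constant multiple of $\sigma^2$ only when the floor is comparable to $G^2$. This is the quantity that the moving average was meant to estimate. We therefore ask:

> *How much memory makes the floor unnecessary?*

### 1.1 Main Contributions

**◇ A guarantee without a floor.** If the memory $1/(1-\beta)$ exceeds the kurtosis of the stochastic subgradients, the radius is an explicit multiple of $\sigma^2$. This kurtosis is never much larger than the length of an epoch. For $b=1$ and two epochs of memory, the radius is $\sqrt3\,\sigma^2$ on every problem.

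**◇ Divergence with shorter memory.** For every $\beta<(1-1/n)^b$, we construct a problem on which $f(x^t)\to\infty$ polynomially fast, with probability arbitrarily close to one.

**◇ Sharp behavior on both sides of the threshold.** For $b=1$, the radius blows up as $(1-\rho)^{-1/2}$ when $\rho\uparrow1$. With shorter memory, the attainable accuracy is a fractional power of $\sigma^2$, and we determine that power.

**◇ The choice of output.** The usual guarantee for the uniform average fails for every $\beta$. Keeping the best of about one checkpoint per epoch suffices above the threshold.

## 2 The Floor-Free Safeguard

**Initialization.** Oikonomou and Loizou take $M_0=\|g_i^0\|^2$, which amounts to $M_{-1}=\|g_i^0\|^2$. When this is positive, our upper bounds apply conditionally on the first step, starting from $(x^1,M_0)$. Our divergence theorem covers this initialization directly.

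**Why one epoch?** The following picture motivates the results but is not used as a proof. Suppose one component has a large subgradient and all others are nearly flat. The large component is missed for $j$ consecutive steps with probability $p^j$, where $p=(1-1/n)^b$. Meanwhile $1/M_t$ grows by about $\beta^{-j}$. Thus $1/M_t$ has a power-law tail of index
$$\kappa:=\frac{\log p}{\log\beta}.\tag{1}$$
A step can increase the squared distance to $x^*$ by about $\sigma^4/M_t$. This quantity has bounded mean only if $\kappa>1$.

**Subgradient kurtosis.** Our main guarantee uses any number $\nu\ge1$ such that
$$\mathbb E_i\|g_i(x)\|^4\le\nu\,\big(\mathbb E_i\|g_i(x)\|^2\big)^2\quad\text{for all }x.\tag{2}$$
A valid value is always known in advance.

> **Proposition 2.1.** Condition (2) holds with $\nu=n$ when $b=1$, and with $\nu=n/b+5$ for every $b$.

### 2.1 Theoretical Comparison with Closely Related Works

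**Comparison with Polyak-type methods.** Earlier non-smooth analyses control small subgradients through one of the following:

- interpolation (Loizou et al., 2021);
- knowledge of $f_i(x^*)$ (Garrigos et al., 2023; Gower et al., 2025);
- a cap on the step size (Orabona & D'Orazio, 2025);
- decreasing step sizes (Orvieto et al., 2022);
- a floor on the denominator (Oikonomou & Loizou, 2026).

We use none of these. Our starting point is the one-step inequality of Oikonomou and Loizou, combined with a Cauchy–Schwarz step as in Gower et al. (2025). The new ingredient is a potential that contains the reciprocal of the safeguard.

Orvieto et al. (2022) and Orabona & D'Orazio (2025) show that Polyak steps can be biased or fail to converge without interpolation. Such bias persists here. Take $f_i(x)=\|x-a_i\|$ for the vertices $a_i$ of an acute triangle, with $b=1$, $\ell_i^*=0$ and $M_{-1}=1$. Every step lands on a vertex, whereas the minimizer is interior. A neighborhood is therefore unavoidable for (EMA-SPS).

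**Comparison with RMSProp and Adam.** The idea of defeating a moving average with a rarely sampled large gradient is due to Reddi et al. (2018). Shi et al. (2021) and Zhang et al. (2022) show that RMSProp and Adam pass from divergence to convergence as the decay parameter increases. Their conditions depend on $n$ and leave a gap between the two regimes. For the Polyak rule we obtain the exact threshold.

### 2.2 Practical Considerations in Choosing $\beta$

Theorem 3.1 covers the recommended $\beta=0.9$ whenever (2) holds with $\nu<10$. Without such information, one can choose $\beta$ from $n$ and $b$ alone.

For example, take $n=50{,}000$ and $b=128$, the sizes in the CIFAR experiments of Oikonomou and Loizou. Then $\beta=0.999$ gives radius at most $1.63\,\sigma^2$ on every convex Lipschitz problem, while $\beta=0.9$ admits divergence. These are worst-case statements about convex losses, and we report no experiments.

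## 3 Convergence Analysis

All proofs are in the Supplementary Material.

**Distance measure.** A small initial safeguard can cause long early steps. We account for this through
$$R^2:=\|x^0-x^*\|^2+\frac{\sigma^4}{M_{-1}}.\tag{3}$$

### 3.1 Long Memory

> **Theorem 3.1.** Run (EMA-SPS) with any batch size. Assume (2) and $\rho:=\nu(1-\beta)<1$. Put
> $$r=\sqrt{\frac{2-\rho}{1-\rho}}\;\sigma^2,\qquad 
> \Phi_0=\|x^0-x^*\|^2+\frac{\sigma^4}{(1-\beta)(1-\rho)(2-\rho)M_{-1}}.$$
>
> **(i)** For every $T\ge1$,
> $$\mathbb E\Big[\min_{t<T}f(x^t)-f^*\Big]\le G\sqrt{\frac{2\Phi_0}{T}}+r.$$
>
> **(ii)** Declare each iterate a checkpoint independently with probability $1/\nu$. For $\varepsilon>r$, the time $\tau$ of the first checkpoint with $f(x^t)-f^*\le\varepsilon$ satisfies
> $$\mathbb E\tau\le\nu+\frac{2G^2\Phi_0}{\varepsilon^2-r^2}.$$
>
> **(iii)** Almost surely, $\liminf_{t\to\infty}f(x^t)-f^*\le r$.

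The Lipschitz constant and the initial safeguard affect only the vanishing term. Part (ii) gives a computable output. With $\nu$ from Proposition 2.1, evaluating $f$ at the checkpoints at most doubles the expected number of loss evaluations per step.

### 3.2 Short Memory

With less memory, the method still reaches a nontrivial accuracy at some time.

> **Theorem 3.2.** Let $b=1$, $n\ge2$, $\sigma^2>0$ and $\beta\le1-1/n$, so that $0<\kappa\le1$. For every $\delta\in(0,1)$ there is $C=C(n,\beta,\delta)$ such that, for each $T\ge1$, with probability at least $1-\delta$,
> $$\min_{t<T}f(x^t)-f^*\le C\Big(\frac{GR}{\sqrt T}+\mathcal N\Big),\qquad
> \mathcal N=\begin{cases}\sigma^{2\kappa}(GR)^{1-\kappa},&\kappa<1,\\[2pt]
> \sigma^2\sqrt{\log(eGR/\sigma^2)},&\kappa=1.\end{cases}$$

This theorem does not say that the iterates return to that accuracy. For $\kappa<1$, the next section shows that they need not.

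## 4 Lower Bounds

### 4.1 Divergence Below the Threshold

> **Theorem 4.1.** Let $n\ge2$, $b\ge1$ and $\beta<(1-1/n)^b$. Fix $a\in(\kappa,1)$. There is a problem on $\mathbb R^4$ with a minimizer $x^*$, and with
> $$G=3,\qquad \ell_i^*=\inf f_i=0,\qquad 1\le\sigma^2\le2,$$
> that has the following property. For every large $D$ there is $x^0$ with $\|x^0-x^*\|\le2D$ such that, with probability at least $1-CD^{-c}$,
> $$f(x^t)-f^*\ge\max\big\{D^{1-a},\ t^{(1-a)/(2a)}\big\}\qquad\text{for all }t\ge0.$$
> The constants $C,c>0$ do not depend on $D$. The result holds for every $M_{-1}\in(0,9]$, and also for $M_{-1}=\|g_i^0\|^2$.

The first term in the maximum shows that the exponent $\kappa<1$ in Theorem 3.2 cannot be increased. To see this, take $M_{-1}=1$ and $a$ close to $\kappa$, and let $T$ and then $D$ grow.

The second term gives divergence. Replacing $f_i(x)$ by $sf_i(x/s)$ and $x^0$ by $sx^0$ multiplies the iterates and $\sigma^2$ by $s$, and leaves $G$ and $M_t$ unchanged. Divergence therefore occurs with $\sigma^2$ and $\|x^0-x^*\|$ both arbitrarily small.

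For mini-batches, note that $(1-1/n)^b\ge1-b/n$. Memory below $n/b$ thus admits divergence, while memory above $n/b+5$ is always covered by Theorem 3.1.

### 4.2 Approaching the Threshold

Consider a guarantee
$$\mathbb E\Big[\min_{t<T}f(x^t)-f^*\Big]\le A\,\frac{GR}{\sqrt T}+B\sigma^2\tag{4}$$
for all problems, initializations and horizons, where $A,B\ge0$ may depend on $n$ and $\beta$.

> **Theorem 4.2.** Let $b=1$, $n\ge2$ and $\rho=n(1-\beta)$. A guarantee of the form (4) holds **if and only if $\rho<1$**. In that case, every valid $B$ satisfies
> $$B\ge\frac1{23\sqrt{1-\rho}}-\frac14.$$

Theorem 3.1 gives $B\le\sqrt{2/(1-\rho)}$. The order of the blow-up is therefore sharp, uniformly in $n$.

### 4.3 Uniform Averaging

> **Proposition 4.3.** Fix any $\beta\in(0,1)$. For arbitrarily large $T$, there is a problem on $\mathbb R^2$ with $n=1$, $G=\sqrt2$ and $\sigma^2=M_{-1}=\|x^0-x^*\|=1$ on which
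> $$f\Big(\frac1T\sum_{t<T}x^t\Big)-f^*\ge\frac{T^{1/4}}4-1.$$

So the floor in Corollary E.2 of Oikonomou and Loizou cannot be removed while keeping their output.

## 5 Conclusion and Future Directions

For single-sample steps, a moving-average safeguard replaces a floor precisely when it remembers more than one epoch. Above this threshold the method repeatedly enters a neighborhood of order $\sigma^2$. Below it, the best accuracy follows a fractional power law and the loss can diverge.

At $\beta=1-1/n$ we have shown that (4) fails, but we do not know whether the loss can tend to infinity. The thresholds for random reshuffling and for the momentum version of the safeguarded step also remain open.

# Supplementary Material

Appendix A proves the guarantees and Appendix B the lower bounds. Throughout,
$$\eta=1-\beta,\qquad H_t=\max\{\|g_i^t\|^2,M_t\},\qquad e_t=f(x^t)-f^*.$$
We write $\mathbb E_t$ for expectation given everything before step $t$. By induction, $0<M_t\le G^2$. Each iterate takes finitely many values, so all expectations at fixed times are finite.

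## A Proofs of the Guarantees

### A.1 Preliminary Lemma

> **Lemma A.1.** The iterates satisfy
> $$\mathbb E_t\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2+\frac{\sigma^4}{\beta M_{t-1}}-\frac{e_t^2}{\mathbb E_tH_t}.$$

*Proof.* Put $\alpha=f_i(x^t)-\ell_i^*\ge0$ and $\Delta=f_i(x^t)-f_i(x^*)$. As in Oikonomou & Loizou (2026), convexity and $H_t\ge\|g_i^t\|^2$ give
$$\|x^{t+1}-x^*\|^2-\|x^t-x^*\|^2\le\frac{-2\alpha\Delta+\alpha^2}{H_t}=\frac{(\alpha-\Delta)^2-\Delta^2}{H_t}.$$
We have $H_t\ge\beta M_{t-1}$. Also $\mathbb E_t(\alpha-\Delta)^2\le\sigma^4$, using Jensen's inequality if $b>1$. Finally, Cauchy–Schwarz gives $e_t^2=(\mathbb E_t\Delta)^2\le\mathbb E_t[\Delta^2/H_t]\,\mathbb E_tH_t$. ∎

### A.2 Proof of Proposition 2.1

Fix $x$. Let $g$ be the subgradient of one uniformly drawn component, with $V=\mathbb E\|g\|^2$ and $\bar g=\mathbb Eg$. Always $\|g\|^2\le nV$, so $\mathbb E\|g\|^4\le nV^2$. This proves the first claim.

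Let $S$ be a sum of $b$ independent copies of $g$. Then $\mathbb E\|S\|^2=A+B$, where $A=bV$ and $B=b(b-1)\|\bar g\|^2$. Expand $\mathbb E\|S\|^4$ as a sum over four indices, and group the terms by which indices coincide:

- Four equal indices contribute at most $bnV^2=(n/b)A^2$.
- Exactly three equal indices contribute at most
$$4b(b-1)\sqrt n\,V^{3/2}\|\bar g\|\le4\sqrt{n/b}\,A^{3/2}B^{1/2}\le2(n/b)AB+2A^2.$$
- Two pairs contribute at most $3A^2$.
- One pair and two single indices contribute at most $6AB$.
- Four distinct indices contribute at most $B^2$.

The total is at most $(n/b+5)(A+B)^2$. ∎

### A.3 Proof of Theorem 3.1

**Drift of the reciprocal safeguard.** Put $m=\beta M_{t-1}$, $Y=\|g_i^t\|^2/m$ and $y=\mathbb E_tY$. Then $M_t=m(1+\eta Y)$ and
$$\mathbb E_tH_t\le m(1+y)\le2G^2.$$
For $y>0$, Cauchy–Schwarz and (2) give
$$\mathbb E_t\frac{Y}{1+\eta Y}\ge\frac{y^2}{y+\eta\,\mathbb E_tY^2}\ge\frac y{1+\rho y}.$$
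The resulting bound is trivial for $y=0$. Since $1/M_{t-1}=(1-\eta)/m$,
$$\mathbb E_t\frac1{M_t}-\frac1{M_{t-1}}=\frac\eta m\Big(1-\mathbb E_t\frac Y{1+\eta Y}\Big)\le\frac\eta m\cdot\frac{1-(1-\rho)y}{1+\rho y}.$$
With $s=1-(1-\rho)y$, direct computation shows that
$$\frac{(2-\rho)s}{1+y}-\frac{s}{1+\rho y}=\frac{(1-\rho)s^2}{(1+y)(1+\rho y)}\ge0.$$
Set $K=\sigma^4/[\eta(1-\rho)(2-\rho)]$. The last two displays yield
$$K\Big(\mathbb E_t\frac1{M_t}-\frac1{M_{t-1}}\Big)\le\frac{\sigma^4s}{m(1-\rho)(1+y)}=\frac{r^2}{m(1+y)}-\frac{\sigma^4}m.$$

**The potential.** Let $\Phi_t=\|x^t-x^*\|^2+K/M_{t-1}$. Adding Lemma A.1 cancels $\sigma^4/m$ and gives
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{e_t^2-r^2}{m(1+y)}.\tag{5}$$

**(i)** Let $\tau_0$ be the first time with $e_t\le r$. Summing (5) up to $\tau_0\wedge T$ gives
$$\mathbb E\sum_{t<\tau_0\wedge T}(e_t^2-r^2)\le2G^2\Phi_0.$$
The sum is at least $T(\min_{t<T}e_t^2-r^2)$. This is clear if $\tau_0\ge T$, and otherwise the latter quantity is nonpositive. Hence $\mathbb E\min_{t<T}e_t^2\le r^2+2G^2\Phi_0/T$. Jensen's inequality proves (i).

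**(ii)** Consider $\Psi_t=\Phi_t\mathbf 1\{\tau\ge t\}$. If $\tau\ge t$ and $e_t>\varepsilon$, then by (5) its conditional mean decreases by at least $(\varepsilon^2-r^2)/(2G^2)$.

If $\tau\ge t$ and $e_t\le\varepsilon$, the process stops with probability $1/\nu$. Lemma A.1 and $M_t\ge\beta M_{t-1}$ then give
$$\mathbb E_t\Psi_{t+1}\le\Big(1-\frac1\nu\Big)\Big(\|x^t-x^*\|^2+\frac{\sigma^4+K}{\beta M_{t-1}}\Big)\le\Phi_t.$$
The last inequality holds because $K(1/\nu-\eta)=\sigma^4/[\rho(2-\rho)]\ge\sigma^4$.

The expected number of times of the first kind is thus at most $2G^2\Phi_0/(\varepsilon^2-r^2)$. The expected number of the second kind is at most $\nu$. This proves (ii).

**(iii)** Apply (ii) conditionally from each deterministic time, for each rational $\varepsilon>r$. ∎

### A.4 Proof of Theorem 3.2

Here $p=1-1/n=\beta^\kappa$. For $L\ge1$ to be chosen, define
$$h(w)=\sum_{j\ge0}p^j\min\{\sigma^4w\beta^{-j-1},\,LR^2\}.$$
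The function $h$ is nondecreasing, $h(w)/w$ is nonincreasing, and
$$h(w)=\min\{\sigma^4w/\beta,\,LR^2\}+p\,h(w/\beta).\tag{6}$$
Let $\omega(s)=s^\kappa$ if $\kappa<1$, and $\omega(s)=s\log(e/s)$ if $\kappa=1$. This function increases on $(0,1]$. Split the series where the minimum switches, and sum the two geometric series. This gives
$$h(w)\le C_0LR^2\,\omega\Big(\frac{\sigma^4w}{LR^2}\Big)\quad\text{whenever }\sigma^4w\le LR^2,\tag{7}$$
with $C_0=C_0(n,\beta)$.

Put $w_t=1/M_{t-1}$ and $\Phi_t=\|x^t-x^*\|^2+h(w_t)$. Since $\sigma^4w_0\le R^2$, (7) gives $\Phi_0/(LR^2)\le1/L+C_0\omega(1/L)$. Choose $L=L(n,\beta,\delta)$ so that this is at most $\delta/2$.

At time $t$, let
$$\widehat M=\beta M_{t-1}+\eta\max_j\|g_j(x^t)\|^2\le G^2.$$
Every draw has $H_t\le\widehat M/\eta$. A fixed maximizing index is drawn with probability $1/n$, and then $w_{t+1}=1/\widehat M$. In every other case $w_{t+1}\le w_t/\beta$. Therefore
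$$\mathbb E_th(w_{t+1})\le p\,h(w_t/\beta)+h(1/\widehat M)\le p\,h(w_t/\beta)+\frac{Q}{\widehat M},\qquad Q:=G^2h(G^{-2}).$$
Whenever $\sigma^4w_t/\beta\le LR^2$, Lemma A.1 and (6) give
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{\eta e_t^2-Q}{\widehat M}.$$

Set $\varepsilon^2=\frac2\eta\max\{Q,\,LG^2R^2/T\}$. Let $\tau$ be the first time at which $e_t\le\varepsilon$ or $\sigma^4w_t/\beta>LR^2$. Before $\tau$, the drift is at most $-\eta\varepsilon^2/(2G^2)$. Thus
$$\mathbb P(\tau\ge T)\le\frac{2G^2\Phi_0}{\eta\varepsilon^2T}\le\frac\delta2.$$
The second stopping condition forces $\Phi_\tau\ge LR^2$. By optional stopping, it occurs with probability at most $\delta/2$. So $\min_{t<T}e_t\le\varepsilon$ with probability at least $1-\delta$.

Finally, $\sigma^4\le G^2R^2$ by (3), so (7) gives $Q\le2C_0L\mathcal N^2$. ∎

## B Proofs of the Lower Bounds

In all examples, the oracle uses the subgradient $1$ for $|\cdot|$ at zero.

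### B.1 Proof of Theorem 4.1

**The problem.** Choose $k\in(\kappa,a)$, and then $\theta\in(0,k)$ such that
$$\kappa(1+\theta)<k,\qquad k+\theta<a.$$
Put $\theta'=\theta(1-\theta)$ and $P=1+k/\theta>2$. Let $\chi_s(u)=u^{-s}$ for $u\ge1$, extended by its tangent line for $u<1$. Define
$$\phi(u,v)=(|u|^P+|v|^P)^{1/P}-v,\qquad\psi(u,v)=\max\{\chi_\theta(u),\chi_{\theta'}(v)\}.$$
The oracle resolves ties in $\psi$ in favor of $u$. For $x=(u,v,z,w)$, let
$$f_1(x)=\max\{|z|+\phi(u,v),\,w\},\qquad f_i(x)=\max\Big\{\psi(u,v),\,2-\frac w{n-1}\Big\}\quad(i\ge2).$$
These functions are convex and $3$-Lipschitz, and each has infimum $0$.

Adding the second entries of the maxima shows that $nf\ge2(n-1)$. Equality holds at $x^*=(1,1,0,1)$, where every component lies in $[1,2]$. So $x^*$ is a minimizer, $f^*<2$ and $1\le\sigma^2\le2$. The coordinate $w$ serves only to make the minimum attained.

Start at
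$$x^0=\big(D^{1-\theta},\,D,\,1,\,2(n-1)\big).$$
Below, $D$ is sufficiently large. The constants $c,C$, and those implicit in $\asymp$, are independent of $D$ and $t$.

Call a step *steep* if its batch contains index $1$, and *flat* otherwise. Steps are flat independently with probability $p$. Write
$$\xi_t=\theta\log u_t,\qquad\zeta_t=\theta'\log v_t.$$
Define a scale $V_t$ as follows. Start with $V_0=D$. A flat step that increases $\xi+\zeta$ by $\Delta$ multiplies $V$ by $e^{\Delta/(2\theta')}$. A steep step leaves $V$ unchanged. We will maintain
$$w_t=w_0,\qquad|\xi_t-\theta'\log V_t|\le\tfrac32,\qquad|\zeta_t-\theta'\log V_t|\le\tfrac32,\tag{8}$$
with $V_t$ nondecreasing. This holds at $t=0$.

**Step 1: The two kinds of update.** Suppose these properties hold up to time $t$. Then $u_t\asymp V_t^{1-\theta}$ and $v_t\asymp V_t$, so $1<u_t<v_t$. In this region,
$$\phi\asymp u(u/v)^{P-1},\qquad|\partial_u\phi|\le(u/v)^{P-1},\qquad|\partial_v\phi|\le(u/v)^P,\qquad\|\nabla\psi\|\le1/u,$$
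where $\nabla\psi$ is the selected subgradient. Since $k<1-\theta$, at $x^t$ we have
$$\phi\asymp V_t^{1-\theta-k},\qquad\|\nabla\phi\|+\|\nabla\psi\|\le CV_t^{-k}.\tag{9}$$
In particular, $\phi>w_0$ and $0<\psi\le1$. The entries involving $w$ are inactive, so $w$ does not move.

*Flat steps.* Put $\lambda_t=\|g_i^t\|^2/H_t\in(0,1]$. If $\xi_t\le\zeta_t$, the step multiplies $u$ by $1+\lambda_t/\theta$. Otherwise it multiplies $v$ by $1+\lambda_t/\theta'$. Thus it raises the smaller of $\xi,\zeta$ by an amount in $[\theta'\lambda_t\log2,\,1]$. Consequently,
$$|\xi_{t+1}-\zeta_{t+1}|\le\max\{|\xi_t-\zeta_t|,1\},\qquad V_{t+1}\ge2^{\lambda_t/2}V_t.\tag{10}$$

*Steep steps.* Let $\mu\in[1/b,1]$ be the fraction of the batch equal to index $1$. The batch loss is at most $\mu|z_t|+\phi+1$. The $z$-component of its subgradient is $\pm\mu$, so $H_t\ge\mu^2$. Hence
$$\mu\gamma_t\le|z_t|+b(\phi+1),\qquad|z_{t+1}|\le\max\{|z_t|,\,b(\phi+1)\}.$$
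The same holds at all earlier steep steps, and flat steps leave $z$ unchanged. As $V$ is nondecreasing, both $|z_t|$ and $\gamma_t$ are at most $CV_t^{1-\theta-k}$.

By (9), the coordinates $u$ and $v$ move by at most $CV_t^{1-\theta-2k}$. Their relative changes are therefore at most $CV_t^{-2k}$. They remain positive, and for a constant $C_1\ge1$,
$$|\xi_{t+1}-\xi_t|+|\zeta_{t+1}-\zeta_t|\le C_1V_t^{-2k}.\tag{11}$$

**Step 2: The invariant persists.** Let
$$\tau=\inf\Big\{t:\ C_1\sum_{s\le t}V_s^{-2k}>1\Big\}.$$
Suppose $t<\tau$ and the invariant holds up to time $t$. By (11), the steep steps through step $t$ change $\xi$ and $\zeta$ by at most $1$ in total. With (10) and the definition of $V$, this gives
$$|\xi_{t+1}-\zeta_{t+1}|\le2,\qquad|\xi_{t+1}+\zeta_{t+1}-2\theta'\log V_{t+1}|\le1.$$
These imply (8) at time $t+1$. By induction, (8) holds for all $t\le\tau$.

**Step 3: The scale doubles quickly.** Fix $U=2^jD$. Say that a time $t\le\tau$ is at *level $j$* if $U\le V_t<2U$. By (8), a flat step at this level has
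$$\|g_i^t\|^2\ge c_1U^{-2-2\theta}.$$
Let $N$ be the least positive integer with $9\beta^N<c_1U^{-2-2\theta}$.

We claim that any run of $N$ consecutive flat steps at level $j$ has $\sum\lambda_t>1/2$. Suppose not. Then each step of the run has $H_t=M_t$, and so
$$M_t=\frac{\beta M_{t-1}}{1-\eta\lambda_t}.$$
Over the run, $\prod(1-\eta\lambda_t)\ge1/2$. Since the safeguard is always at most $9$, the last step has $M_t\le18\beta^N$. The choice of $N$ then gives $\lambda_t>1/2$, a contradiction.

By (10), four disjoint such runs double $V$ and so end the level. The expected waiting time for $N$ consecutive flat steps is at most $p^{-N}/(1-p)$. Moreover,
$$p^{-N}=\beta^{-\kappa N}\le CU^{2\kappa(1+\theta)}.$$
Conditioning on the time at which the level is entered, the expected number of times at level $j$ is at most $CU^{2\kappa(1+\theta)}$.

**Step 4: Escape.** Put $c=2(k-\kappa(1+\theta))>0$. Summing over levels gives
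$$\mathbb E\sum_{t\le\tau}V_t^{-2k}\le C\sum_{j\ge0}(2^jD)^{-c}\le CD^{-c}.$$
By Markov's inequality, $\mathbb P(\tau<\infty)\le CD^{-c}$.

On $\{\tau=\infty\}$, monotonicity gives $(t+1)V_t^{-2k}\le1$. Hence $V_t\ge\max\{D,t^{1/(2a)}\}$. Since $1-\theta-k>1-a$, (9) yields, for large $D$ and all $t$,
$$f(x^t)-f^*\ge\frac{\phi(u_t,v_t)}n-2\ge V_t^{1-a}.$$
The only property of the initial safeguard used was $0<M_{-1}\le9$. ∎

### B.2 Proof of Theorem 4.2

If $\rho<1$, Theorem 3.1 gives (4). If $\rho>1$, Theorem 4.1 rules it out.

Now assume that $\rho\le1$ and that (4) holds. We show that
$$B\ge\frac{\lambda-1}4\quad\text{for every }\lambda>1\text{ with }32(1-\rho)\lambda^2<1.\tag{12}$$
For $\rho=1$, no finite $B$ satisfies (12). For $\rho<1$, (12) gives the stated bound because $4\sqrt{32}<23$. If no such $\lambda$ exists, the stated bound is negative and holds trivially.

**The problem.** Put $S=\lambda n$. For small $\epsilon>0$, let
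$$f_1(u,z)=|z|+S\epsilon|u|,\qquad f_i(u,z)=\max\{1-\epsilon u,0\}\quad(i\ge2),$$
with $\ell_i^*=0$. The origin is a minimizer, $\sigma^2\le1$, and we may take $G=\sqrt2$. Start at $(1/(2\epsilon),1)$ with $M_{-1}=1$, so that $R\le1/\epsilon$.

Write $U_t=\epsilon u_t$, and consider the run until $U_t$ first falls below $1/4$.

- A step with $i\ge2$ replaces $U_t$ by $U_t+(1-U_t)\epsilon^2/H_t$. This keeps $U_t\le1$.
- A step with $i=1$ has $\gamma_t\le|z_t|+SU_t$. This keeps $|z_t|\le S$ and lowers $U_t$ by at most $2S^2\epsilon^2$.

Throughout this period, $e_t\ge(S-n+1)U_t/n\ge(\lambda-1)/4$.

**Positive drift.** Let $I_t$ indicate that index $1$ is drawn. Fix an integer $m$, and take $\epsilon^2\le\beta^m$. If $t\ge m$ and $I_t=0$, unrolling the moving average gives
$$H_t\le N_t:=2\eta\sum_{j<m}\beta^jI_{t-j}+3\beta^m.$$
Therefore, for $t\ge m$ and $U_t\le1/2$,
$$U_{t+1}\ge U_t+\epsilon^2Y_t,\qquad Y_t:=\frac{1-I_t}{2N_t}-2S^2I_t.\tag{13}$$

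We claim that $\mathbb EY_t>0$ for large $m$. Extend the i.i.d. sequence $I_t$ to negative times. As $m\to\infty$, $N_t$ tends to $2\eta\sum_{j\ge0}\beta^jI_{t-j}$. Condition on the most recent draw of index $1$ having lag $j\ge1$, an event of probability $p^j/n$. The conditional mean of the limit is at most $2\beta^j(\eta+1/n)\le4\beta^j/n$. Fatou's lemma and Jensen's inequality give
$$\liminf_{m\to\infty}\mathbb E\frac{1-I_t}{N_t}\ge\frac14\sum_{j\ge1}\Big(\frac p\beta\Big)^j=\frac{n-1}{4(1-\rho)}\ge\frac n{8(1-\rho)},$$
with value $+\infty$ when $\rho=1$. Since $\mathbb E[2S^2I_t]=2\lambda^2n$, the claim follows from the choice of $\lambda$. Fix such an $m$. The law of $(Y_t)$ does not depend on $\epsilon$.

**The iterates stay away from the minimizer.** Let $T=\lceil\epsilon^{-4}\rceil$, and suppose $U$ first falls below $1/4$ at a time $t_1<T$. For small $\epsilon$ we have $t_1>m$. Let $t_0\ge m$ be the earliest time such that $U_t\le1/2$ throughout $[t_0,t_1]$. Then $U_{t_0}\ge1/2-2mS^2\epsilon^2\ge3/8$, so (13) gives
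$$\sum_{t_0\le t<t_1}Y_t<-\frac1{8\epsilon^2}.$$
As $Y_t$ is bounded, this window has length at least $c/\epsilon^2$.

Within each residue class modulo $m$, the $Y_t$ are independent and have the same positive mean. Hoeffding's inequality shows that a fixed window of at least this length has negative sum with probability at most $me^{-c'/\epsilon^2}$. There are at most $T^2$ windows. Hence, with probability tending to one as $\epsilon\to0$,
$$\min_{t<T}e_t\ge\frac{\lambda-1}4.$$
Meanwhile $GR/\sqrt T\le\sqrt2\,\epsilon\to0$ and $\sigma^2\le1$. This proves (12). ∎

### B.3 Proof of Proposition 4.3

Let $\epsilon>0$ be small. First run the method on $f_0(u)=1+\epsilon|u|$, with $\ell^*=0$, $u_0=1$ and $M_{-1}=1$. Each step points toward the origin and has length at most $|u_t|+1/\epsilon$. Hence $|u_t|\le1/\epsilon$ for all $t$.

Also $M_t\le\beta^{t+1}+\epsilon^2$. At time $N=\lceil\log(\epsilon^2)/\log\beta\rceil$, the step therefore has length at least $1/(2\epsilon)$. So the running maximum of $|u_t|$ reaches $1/(4\epsilon)$ by time $N+1$. Since $N=\mathcal O(\log(1/\epsilon))$, there is $t_0\le N$ such that
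$$|u_{t_0+1}|=L+J,\qquad L=\max_{t\le t_0}|u_t|,\qquad J\ge\epsilon^{-3/4}.$$

Now define
$$f(u,z)=\max\big\{f_0(u),\ |z|+\sqrt\epsilon\,(|u|-L)\big\},$$
and start at $(1,0)$, again with $\ell^*=0$. The origin is a minimizer and $f^*=\sigma^2=1$. The second entry is inactive through time $t_0$, so the run reaches $(u_{t_0+1},0)$ as before.

From then on, while $J/2\le|u_t|-L\le J$, the second entry exceeds $2$ and is active. At these times $H_t\ge1$, so inductively $|z_t|\le\sqrt\epsilon J$ and $\gamma_t\le2\sqrt\epsilon J$. Each step reduces $|u_t|$ by at most $2\epsilon J$.

Take $T=\lfloor1/(4\epsilon)\rfloor$. All $u_t$ with $t_0<t<T$ have the same sign and satisfy $|u_t|\ge L+J/2$. The first $t_0+1$ iterates shift the average by at most $2(N+1)/(\epsilon T)\le J/4$. The loss at the average is therefore at least
$$\frac{\sqrt\epsilon J}4\ge\frac{\epsilon^{-1/4}}4\ge\frac{T^{1/4}}4.$$
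Letting $\epsilon\to0$ gives arbitrarily large $T$. ∎
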